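# A SHORT PROOF OF CHENG'S RATES FOR RECURSIVE ESTIMATES OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## Summary

We give short proofs of the three theorems of Cheng (1982) on the recursive kernel estimate $f_n^{(p)}$ of the $p$th derivative of a density $f$ on the line. The observations are independent and the kernel is bounded, compactly supported and of order $r>p$. For bandwidths of order $i^{-1/(2r+1)}$, the error is almost surely $O(n^{-(r-p)/(2r+1)}(\log n)^{1/2})$. This holds in the supremum norm if $f$ and $f^{(r)}$ are bounded and continuous and the kernel is absolutely continuous. It holds in the $L_2$ norm, together with bounds for all even moments, if $f^{(r)}$ is continuous and square integrable. The supremum is controlled by integrating a derivative and leaving out one observation. No grid, truncation, symmetrization or entropy bound is used, and Cheng's moment condition is not needed.

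*AMS subject classification:* Primary 62G07; Secondary 60F15.
*Key words and phrases:* Recursive kernel estimate, density derivatives, uniform convergence, total variation, leave-one-out.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables with common density $f$, and let $c_1\ge c_2\ge\cdots$ be positive numbers tending to zero. Given an integer $p\ge0$ and a kernel $K$, the *recursive kernel* estimate of $f^{(p)}$ is

$$f_n^{(p)}(x)=n^{-1}\sum_{i=1}^n c_i^{-(p+1)}K[(x-X_i)/c_i].$$

For $p=0$ it goes back to Wolverton and Wagner [14] and Yamato [15]. Replacing every $c_i$ by $c_n$ gives the ordinary kernel estimate $\hat f_n^{(p)}$. We write $\|\cdot\|_q$ for the norm of $L_q(-\infty,\infty)$ and $\|\cdot\|_\infty$ for the supremum over the whole line.

Cheng [4, Theorem 2.1] obtained an almost sure rate for $\|f_n^{(p)}-f^{(p)}\|_\infty$. His proof applies an exponential inequality on a grid in a growing interval and interpolates between the grid points. It then treats the estimate and its mean outside the interval, under the assumption that $\mathrm E|X_1|^\delta<\infty$ for some $\delta>0$. A moment condition also appears in the uniform deviation bounds of Mokkadem, Pelletier and Thiam [8] on unbounded sets. Formica, Ostrovsky and Sirota [6] work on a compact set, which they divide into small cubes.

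For the ordinary estimate, sharp uniform rates are due to Silverman [11] and Stute [13], among others. Giné and Guillou [7] and Einmahl and Mason [5] obtain them on the whole space from Talagrand's inequality and entropy bounds. Recently Portier [10] gave an elementary treatment for piecewise monotone kernels, based on symmetrization and on bounds for shatter coefficients. These works contain refinements that we do not attempt, such as exact constants, several dimensions and uniformity in the bandwidth.

In this paper the supremum is never reduced to a finite maximum. Suppose that $Z=\sum Y_i$, where the $Y_i$ are independent absolutely continuous random functions that vanish at $-\infty$ and have total variation at most one. Then

$$e^{\|Z\|_\infty}\le 1+e\sum_{i=1}^n\int e^{|Z(x)-Y_i(x)|}\,|Y_i'(x)|\,dx ,$$

and the two factors in each integrand are independent. Hence an exponential moment bound at single points gives one for the supremum, at the cost of a factor of order $n$. The total variation of $K[(\cdot-X_i)/c_i]$ depends on neither $X_i$ nor $c_i$, so heavy tails and unequal bandwidths need no separate treatment. This proves Cheng's theorem with three of its hypotheses removed, and with $(\log n)^{1/2}$ in place of his logarithmic factor in the random part of the error.

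Cheng [4, Theorems 2.2 and 2.3] also bounded the moments of $\|f_n^{(p)}-f^{(p)}\|_2$, by counting the nonzero terms of a $2s$-fold sum, and deduced an almost sure rate. Leaving out one observation gives these results as well, without counting. One of his displays contains a misprint, which is explained after the proof of Theorem 2.2.

Several of the ingredients are borrowed. The bias computation and the exponential bound at a single point are standard, and both occur in [4]. Bounding a maximum through an integral of the derivative is the idea behind Rice's method (see Azaïs and Wschebor [1]). The closest use of it that we know is by Biermé and Desolneux [2, Proposition 2], who exploit the independence of the summands to bound the mean number of level crossings of a sum of processes. The moment inequality in Lemma 2.3 is known up to its constant (see Pinelis [9]), and our proof of it adapts the Stein-type argument of Chatterjee [3]. Our contribution is the proof of the uniform rate through Lemma 2.2. No result from the cited works is assumed below.

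## 2. Main results

Fix integers $r>p\ge0$. As in Singh [12] and Cheng [4], $\mathcal K(p,r)$ denotes the set of bounded Borel functions $K$ with bounded support for which

$$\frac1{j!}\int(-y)^jK(y)\,dy=\begin{cases}1,& j=p,\\ 0,& j\ne p,\quad 0\le j\le r-1.\end{cases}\tag{2.1}$$

Put

$$b_n=n^{-1}\sum_{i=1}^n c_i^{r-p},\qquad \rho=\frac{r-p}{2r+1}.$$

The bandwidths of chief interest are

$$c_i=d_i\,i^{-1/(2r+1)},\qquad 0<\underline d\le d_i\le\bar d<\infty .\tag{2.2}$$

For these, both $b_n$ and $(nc_n^{2p+1})^{-1/2}$ are $O(n^{-\rho})$.

We begin with the supremum norm.

**THEOREM 2.1.** *Assume that*

(i) *$f$ is bounded, $f^{(r)}$ is bounded and continuous, and $K\in\mathcal K(p,r)$ is absolutely continuous on the line (for instance, Lipschitz);*

(ii) *$nc_n/\log n\to\infty$.*

*Then, with probability one,*

$$\|f_n^{(p)}-f^{(p)}\|_\infty=O\bigg(\Big(\frac{\log n}{nc_n^{2p+1}}\Big)^{1/2}+b_n\bigg).\tag{2.3}$$

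*If (i) holds, and $\gamma>0$ and $\beta_n\to\infty$ are such that $n^{2\gamma-1}c_n^{-1}=O(1)$ and $n^\gamma c_n^pb_n=o(\beta_n\log n)$, then (ii) is automatic and*

$$\frac{n^\gamma c_n^p}{\beta_n\log n}\,\|f_n^{(p)}-f^{(p)}\|_\infty\xrightarrow{\text{w.p. 1}}0 .\tag{2.4}$$

*Under (i) and (2.2), with probability one,*

$$\|f_n^{(p)}-f^{(p)}\|_\infty=O(n^{-\rho}(\log n)^{1/2}),\tag{2.5}$$

*which is $o(n^{-\rho}\beta_n\log n)$ for every $\beta_n\to\infty$.*

The proof uses two lemmas. The first bounds the bias in both norms.

**LEMMA 2.1.** *Let $K\in\mathcal K(p,r)$ and $q\in\{2,\infty\}$. If $f^{(r)}$ is continuous and $\|f^{(r)}\|_q<\infty$, then*

$$\|\mathrm Ef_n^{(p)}-f^{(p)}\|_q\le b_n\,\frac{\|f^{(r)}\|_q}{r!}\int|y^rK(y)|\,dy .$$

**PROOF.** We have $\mathrm Ef_n^{(p)}(x)=n^{-1}\sum_i c_i^{-p}\int K(y)f(x-c_iy)\,dy$. By Taylor's formula and (2.1),

$$\mathrm Ef_n^{(p)}(x)-f^{(p)}(x)=\frac1n\sum_{i=1}^n c_i^{r-p}\int(-y)^rK(y)\int_0^1\frac{(1-u)^{r-1}}{(r-1)!}f^{(r)}(x-c_iyu)\,du\,dy .$$

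Every translate of $f^{(r)}$ has the same norm, so Minkowski's integral inequality gives the result. ∎

**LEMMA 2.2.** *For $1\le i\le n$, let $g_i(x)$ be a Borel function of $(x,X_i)$ with $\int|g_i(x)|\,dx\le1$, and let $Y_i(x)=\int_{-\infty}^xg_i(u)\,du$. Suppose that $\mathrm EY_i(x)=0$ and $\sum_j\mathrm EY_j(x)^2\le v$ for all $i$ and $x$. Then $Z=\sum_iY_i$ satisfies*

$$\mathrm E\,e^{\|Z\|_\infty}\le1+2ne^{v+1}.\tag{2.6}$$

**PROOF.** Let $Z_i=Z-Y_i$. Since $|Y_j(x)|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathrm Ee^{\pm Y_j(x)}\le\exp(\mathrm EY_j(x)^2)$. Multiplying over $j\ne i$ gives

$$\mathrm Ee^{|Z_i(x)|}\le\mathrm Ee^{Z_i(x)}+\mathrm Ee^{-Z_i(x)}\le2e^v .$$

The function $Z$ is absolutely continuous and vanishes at $-\infty$, and $|Z|\le|Z_i|+1$. So for every $x$,

$$e^{|Z(x)|}-1=\bigg|\int_{-\infty}^xe^{|Z(u)|}Z'(u)\,du\bigg|\le e\sum_{i=1}^n\int_{-\infty}^\infty e^{|Z_i(u)|}\,|g_i(u)|\,du .$$

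The right side does not depend on $x$. As $Z_i(u)$ and $g_i(u)$ are independent, each of its $n$ integrals has expectation at most $2e^v\,\mathrm E\int|g_i(u)|\,du\le2e^v$. ∎

**PROOF OF THEOREM 2.1.** For fixed $n$ and $i\le n$, put $U_i(x)=(c_n/c_i)^{p+1}K[(x-X_i)/c_i]$, so that

$$\sum_{i=1}^n(U_i-\mathrm EU_i)=nc_n^{p+1}\big(f_n^{(p)}-\mathrm Ef_n^{(p)}\big).\tag{2.7}$$

Let $A=\|f\|_\infty\|K\|_2^2$. Since $c_n\le c_i$, a change of variable gives

$$\int|U_i'(x)|\,dx\le\|K'\|_1,\qquad \mathrm EU_i(x)^2\le A(c_n/c_i)^{2p+2}c_i\le Ac_n .$$

Let $t=(\log n/(nc_n))^{1/2}$ and $g_i=t(U_i'-\mathrm EU_i')$. Then $Y_i=t(U_i-\mathrm EU_i)$ by Fubini's theorem. By (ii), $\int|g_i|\le2t\|K'\|_1\le1$ for large $n$. Thus Lemma 2.2 applies with $v=At^2nc_n=A\log n$, and Markov's inequality yields

$$\mathrm P\big(\|Z\|_\infty>(A+3)\log n\big)\le(1+2en^{A+1})\,n^{-A-3}\le7n^{-2}.$$

By the Borel–Cantelli lemma and (2.7), with probability one,

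$$\|f_n^{(p)}-\mathrm Ef_n^{(p)}\|_\infty\le(A+3)\Big(\frac{\log n}{nc_n^{2p+1}}\Big)^{1/2}\qquad\text{for all large }n.$$

Together with Lemma 2.1 this proves (2.3), of which (2.5) is a special case.

Under the hypotheses of (2.4), $(nc_n)^{-1}=O(n^{-2\gamma})$, so (ii) holds. Multiplied by $n^\gamma c_n^p$, the two terms in (2.3) become $(n^{2\gamma-1}c_n^{-1}\log n)^{1/2}$ and $n^\gamma c_n^pb_n$. Both are $o(\beta_n\log n)$. ∎

*Remarks.* (a) Statements (2.4) and (2.5) contain Theorem 2.1 of [4]. That theorem takes $K$ to be Lipschitz and has three further hypotheses, none of which was used here: $\mathrm E|X_1|^\delta<\infty$ for some $\delta>0$; $n^{\gamma-1}c_n^{-2}=o(\beta_n\log n)$; and $n^{\gamma-1}\le c_n/(4\|K\|_\infty)$ for large $n$.

(b) In (i) it suffices that $K\in\mathcal K(p,r)$ be right-continuous and of bounded variation, so the kernel may have jumps. In that case, for large $n$, the functions $Y_i=t(U_i-\mathrm EU_i)$ are right-continuous, vanish at $-\infty$ and have total variation at most one. The averages $\varepsilon^{-1}\int_0^\varepsilon Y_i(x+u)\,du$ satisfy the hypotheses of Lemma 2.2, with $g_i(x)=[Y_i(x+\varepsilon)-Y_i(x)]/\varepsilon$ and, by Jensen's inequality, with the same $v$. They converge to $Y_i(x)$ at every $x$ as $\varepsilon\downarrow0$. Fatou's lemma therefore gives (2.6) for $Z$, and the rest of the proof is unchanged.

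We turn to the $L_2$ norm, where no smoothness of $K$ is required.

**THEOREM 2.2.** *Let $K\in\mathcal K(p,r)$, and let $f^{(r)}$ be continuous and square integrable. There is a constant $C$ such that, for all positive integers $n$ and $s$,*

$$\big(\mathrm E\|f_n^{(p)}-f^{(p)}\|_2^{2s}\big)^{1/(2s)}\le C\bigg\{\Big(\frac{s}{nc_n^{2p+1}}\Big)^{1/2}+b_n\bigg\}.\tag{2.8}$$

*Consequently, for fixed $s$,*

$$\mathrm E\|f_n^{(p)}-f^{(p)}\|_2^{2s}=O\bigg(\Big(n^{-1}\sum_{i=1}^nc_i^{2(r-p)}\Big)^s\bigg)+O\big(n^{-s}c_n^{-s(2p+1)}\big),\tag{2.9}$$

*and under (2.2) this moment is $O(n^{-2s\rho})$.*

The following lemma takes the place of Lemma 2.2.

**LEMMA 2.3.** *Let $Y_1,\dots,Y_n$ be independent random elements of $L_2(-\infty,\infty)$ with mean zero and $\|Y_i\|_2\le1$. Then $Z=\sum_iY_i$ satisfies $\mathrm E\|Z\|_2^{2s}\le(6sn)^s$ for every positive integer $s$.*

**PROOF.** Let $m=(\mathrm E\|Z\|_2^{2s})^{1/(2s)}$, so that $m\le n$. Put $k=2s-2$ and $G(z)=\|z\|_2^kz$. The identity

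$$G(z)-G(w)=\|z\|_2^k(z-w)+(\|z\|_2^k-\|w\|_2^k)\,w$$

shows that $G$ is Lipschitz with constant $(k+1)R^k$ on the ball of radius $R$ about the origin. By independence, $\mathrm E\langle G(Z-Y_i),Y_i\rangle=0$. Taking $R=\|Z\|_2+1$, we get

$$m^{2s}=\sum_{i=1}^n\mathrm E\langle G(Z)-G(Z-Y_i),Y_i\rangle\le2sn\,\mathrm E(\|Z\|_2+1)^k\le2sn(m+1)^k,$$

where the last step uses the inequalities of Hölder and Minkowski. If $m\ge2s$, it follows that $m^2\le2sn(1+1/m)^k\le2esn\le 6sn$. If $m<2s$, then $m^2\le2sn$ because $m\le n$. ∎

**PROOF OF THEOREM 2.2.** The functions $U_i$ in (2.7) satisfy $\|U_i\|_2\le c_n^{1/2}\|K\|_2$, and so do their means. Lemma 2.3, applied to $Y_i=(U_i-\mathrm EU_i)/(2c_n^{1/2}\|K\|_2)$, gives

$$\big(\mathrm E\|f_n^{(p)}-\mathrm Ef_n^{(p)}\|_2^{2s}\big)^{1/(2s)}\le\|K\|_2\Big(\frac{24s}{nc_n^{2p+1}}\Big)^{1/2}.$$

Adding the bound of Lemma 2.1 with $q=2$ proves (2.8), and hence the rate under (2.2). Since $b_n^2\le n^{-1}\sum_ic_i^{2(r-p)}$, (2.9) follows too. ∎

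*Remark.* In display (2.10) of [4], the last term of (2.9) is printed with $o$ instead of $O$. This is a misprint: Lemma 2.5 of [4], from which the term comes, has $O$, and the version with $o$ is false. To see this, take $s=1$, a normal density $f$, and $c_i=i^{-a}$ with $1/(2r+1)<a<1/(2r)$. Since $\|\mathrm EK[(\cdot-X_i)/c_i]\|_2\le c_i\|K\|_1\|f\|_2$, the integrated variance equals

$$n^{-2}\sum_{i=1}^nc_i^{-(2p+1)}\big(\|K\|_2^2+O(c_i)\big).$$

This has exact order $n^{-1}c_n^{-(2p+1)}$, whereas $n^{-1}\sum_ic_i^{2(r-p)}=O(n^{-2a(r-p)})$ is of smaller order.

Because $C$ in (2.8) does not depend on $s$, we may let $s$ grow with $n$.

**THEOREM 2.3.** *Let $K\in\mathcal K(p,r)$, let $f^{(r)}$ be continuous and square integrable, and let (2.2) hold. Then, with probability one,*

$$\|f_n^{(p)}-f^{(p)}\|_2=O(n^{-\rho}(\log n)^{1/2}).$$

*In particular, $n^\alpha\|f_n^{(p)}-f^{(p)}\|_2\to0$ with probability one for every $\alpha<(r-p)/(2r+1)$.*

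**PROOF.** For $n\ge2$ take $s=\lceil\log n\rceil$, and let $M_n$ be the right side of (2.8). Then $M_n=O(n^{-\rho}(\log n)^{1/2})$, and Markov's inequality gives

$$\mathrm P\big(\|f_n^{(p)}-f^{(p)}\|_2>eM_n\big)\le e^{-2s}\le n^{-2}.$$

The Borel–Cantelli lemma completes the proof. ∎

*Remark.* Each probability and moment bound above concerns a single $n$, and uses monotonicity only through $c_i\ge c_n$ for $i\le n$. The three theorems therefore hold for $\hat f_n^{(p)}$ as well, with every $c_i$ in the sums replaced by $c_n$. For the same reason they hold for nonmonotone bandwidths, if $c_n$ is replaced by $\min_{i\le n}c_i$ wherever it occurs outside the sums.
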